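# Characterizing modular latent factor models without Gaussianity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent factor model is modular if its factors are independent and each observed variable has one latent parent. Ver Steeg et al. showed that a Gaussian distribution is modular exactly when certain total correlations vanish, and that this equivalence fails in general. We prove that it holds for every distribution once the constraints are evaluated on observed variables perturbed by Gaussian noise. For variables bounded on one side, two noise levels suffice and one does not. For nonlinear models whose additive noise has any positive continuous density, no perturbation is needed; this case contains the Gaussian theorem. The characterization is also stable. We bound the KL divergence from the perturbed distribution to the nearest modular model by the violation of the constraints, at the optimal rate and with constants independent of the number of factors.

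## 1 Introduction

Latent factors are easiest to interpret when one can say which observed variables each of them explains. Modular latent factor models make this possible by giving every observed variable a single parent. Ver Steeg, Harutyunyan, Moyer and Galstyan [1] learn such models with an objective built from total correlations. Their method rests on the theorem [1, Thm. 2.1] that jointly Gaussian observed variables $X$ and factors $Z$ form a modular model if and only if

$$TC(X\mid Z)+TC(Z)=0\quad\text{and}\quad \forall i,\ TC(Z\mid X_i)=0. \tag{1}$$

Counts, prices and gene expression levels are not Gaussian, and the theorem does not extend as it stands. As noted in [1], if $Z_1,Z_2$ are independent fair bits, then $X_1=2Z_1+Z_2$ satisfies (1) and has two parents.

In this work we remove the distributional assumption by imposing the last constraint after adding Gaussian noise to $X_i$. Any interval of noise levels then characterizes modular models among *all* distributions. Any *two* positive levels do so among distributions bounded on one side, which covers all nonnegative data. We also show that (1) needs no change for a large class of nonlinear, non-Gaussian models.

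We derive these results by exchanging blocks of factors between two independent samples. Conditional independence becomes a quadratic relation among four solutions of the heat equation, and we prove that this relation has only trivial solutions. A quantitative version of the argument shows that small total correlations force a model to be nearly modular. Finally, we give examples showing that the number of levels and the rates cannot be improved.

## 2 Characterizing structured models

**Notation** The observed variables $X=(X_1,\dots,X_p)$ are real. The factors $Z=(Z_1,\dots,Z_m)$ take values in arbitrary standard Borel spaces. Total correlation, $TC$, is the KL divergence from a joint law to the product of its marginals, and its conditional version is averaged over the conditioning variable. We write $\gamma_t$ for the density of $\mathcal N(0,t)$, and $\gamma=\gamma_1$. For a *level* $t\ge0$, let $X^t=X+\sqrt t\,E$, where $E\sim\mathcal N(0,I_p)$ is independent of $(X,Z)$. A *schedule* is a set $T\subseteq[0,\infty)$ of levels.

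We use the definition of [1], phrased so that densities need not exist.

**Definition 2.1.** The law of $(X,Z)$ is *modular* if the $Z_j$ are independent, the $X_i$ are conditionally independent given $Z$, and the conditional law of each $X_i$ given $Z$ is almost surely a function of one factor $Z_{\pi_i}$.

For a schedule $T$, consider the constraints

$$TC(X\mid Z)+TC(Z)=0\quad\text{and}\quad \forall i,\ \forall t\in T,\ TC(Z\mid X_i^t)=0. \tag{2}$$

For $T=\{0\}$ these are the constraints (1).

**Theorem 2.1.** A modular distribution satisfies (2) for every schedule. Conversely, a distribution satisfying (2) is modular if, for each $i$, one of the following holds.

- **(a)** $\sum_{t\in T}t/(1+t^2)=\infty$. Nothing is assumed about the distribution.
- **(b)** $X_i$ is bounded above or bounded below, and $T$ contains two positive levels.
- **(c)** $X_i=f_i(Z)+N_i$, with $f_i$ measurable and $N_i$ independent of $Z$. Either $T$ contains a positive level, or $0\in T$ and $N_i$ has a density whose logarithm is locally integrable.

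Sec. A.2 contains the proof. Part (c) with $T=\{0\}$, affine $f_i$ and Gaussian $N_i$ gives the theorem of [1]. The same unmodified constraints therefore work for arbitrary factors and arbitrary nonlinearities, with Laplace, Cauchy or Gaussian mixture noise, for example.

Part (a) applies to any interval of levels, and to $T=\{1,1/2,1/3,\dots\}$. It also shows that a non-modular distribution can satisfy (2) at only countably many levels. Hence, for each distribution, a single level drawn from a continuous law decides modularity with probability one.

## 3 Approximately modular models

An optimizer makes total correlations small rather than zero, so we next ask what small values imply. Let

$$\Delta_i=TC(Z)+\int_1^2TC(Z\mid X_i^t)\,dt,\qquad D_i=\min_j I(X_i^1;Z\mid Z_j).$$

The first quantity measures the violation of the constraints. The second is the information lost by keeping only the best parent. The chain rule and data processing give

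$$\min_{q\text{ modular}}KL\big(\mathrm{Law}(X^1,Z)\,\|\,q\big)=TC(X^1\mid Z)+TC(Z)+\sum_iD_i\le TC(X\mid Z)+TC(Z)+\sum_iD_i .$$

It remains to bound $D_i$. The factors are not assumed to be independent.

**Theorem 3.1.** **(a)** There is an absolute constant $C$ such that, if $\mathbb EX_i^2\le1$ and $0<\Delta_i\le e^{-e}$, then

$$D_i\le C\,\frac{\log\log(1/\Delta_i)}{\log(1/\Delta_i)}. \tag{3}$$

**(b)** If $|X_i|\le B$, then for every $\theta\in(0,1)$,

$$D_i^2\le I(X_i^1;Z)\,D_i\le C(B,\theta)\,\Delta_i^\theta. \tag{4}$$

We prove this in Sec. A.3. Part (a) covers all standardized data. Neither constant depends on $m$, on $p$, or on the spaces in which the factors live.

The conclusion has to concern the perturbed variable. For fair bits and $X_1=\epsilon(2Z_1+Z_2)$, we have $\Delta_1\to0$ as $\epsilon\to0$, while $\min_jI(X_1;Z\mid Z_j)=\log2$.

## 4 Examples

Each example has one observed variable and two independent factors, so $TC(X\mid Z)+TC(Z)=0$. If the conditional density of $X^t$ has the form $g(x,z_1)h(x,z_2)$, then also $TC(Z\mid X^t)=0$.

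### 4.1 Number of noise levels

**One level is not enough for bounded variables** Fix $t>0$ and let $Z_1,Z_2$ be uniform signs. If $Z_2=1$, put $X=Z_1$. If $Z_2=-1$, put $X=0$ with probability $1/(1+e^{2/t})$, and $X=2Z_1$ otherwise. The four conditional laws are distinct, so the model is not modular. However, the conditional density of $X^t$ is

$$\gamma_t(x)e^{z_1x/t}\times\begin{cases}e^{-1/(2t)},&z_2=1,\\ 2\cosh(x/t)/(1+e^{2/t}),&z_2=-1.\end{cases}$$

Also, $X$ determines $Z_2$. Thus (2) holds with $T=\{0,t\}$. Together with Thm. 2.1(b), this shows that *a schedule characterizes modularity for bounded variables if and only if it contains two positive levels.*

**Unbounded variables need more levels** Suppose that $T$ has three levels, or is any finite set of rationals. Then there are $v,h>0$ and $\vartheta$ such that

$$h/(v+t)-\vartheta\in\pi\mathbb Z\quad\text{for all }t\in T.$$

Indeed, it is enough that the differences of the numbers $1/(v+t)$ be commensurable. For rational levels take $v=1$. For three levels the ratio of differences is $\frac{(t_2-t_1)(v+t_3)}{(t_3-t_1)(v+t_2)}$, which is continuous and nonconstant in $v$, and so is rational for some $v$.

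Let $Z_1,Z_2$ be uniform signs, and give $X$ the conditional density proportional to

$$\gamma_v(x-hz_1)\Big[1+\tfrac12z_2\cos\Big(\frac{x-hz_1}{v}+\vartheta z_1\Big)\Big].$$

Its tails depend on $z_1$ and its oscillation depends on $z_2$, so the model is not modular. Since $\gamma_v(x)e^{\mathrm ix/v}=e^{-1/(2v)}\gamma_v(x-\mathrm i)$, the total mass is $1+\frac12z_2e^{-1/(2v)}\cos\vartheta$, which does not involve $z_1$. By the same identity, convolution with $\gamma_t$ gives, for $s=v+t$,

$$\gamma_s(x-hz_1)\Big[1+\tfrac12z_2e^{1/(2s)-1/(2v)}\cos\big(x/s+z_1(\vartheta-h/s)\big)\Big].$$

For $t\in T$ the bracket does not depend on $z_1$, so (2) holds. The one-sided bound in Thm. 2.1(b) therefore cannot be replaced by sub-Gaussian tails.

### 4.2 Rates

**The rate (3) is optimal up to a constant** Let $Z_1,Z_2$ be Bernoulli$(\epsilon)$, with $\epsilon$ small, and let $X$ be $2Z_1+Z_2$ standardized. Its four values are at least $(5\epsilon)^{-1/2}$ apart. Rounding and Fano's inequality give $H(Z\mid X^t)\le e^{-c_1/\epsilon}$ for $t\le2$, with an absolute $c_1>0$. Hence $\Delta_1\le e^{-c_1/\epsilon}$, and $\Delta_1>0$ by Thm. 2.1(c). The right side of (3) is thus $O(\epsilon\log(1/\epsilon))$, while $D_1\ge\epsilon\log(1/\epsilon)-e^{-c_1/\epsilon}$.

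**No exponent $\theta>1$ is possible in (4)** Let $Z_1,Z_2$ be uniform signs, and let $X=\pm1$ with $\mathbb E[X\mid Z]=\epsilon(Z_1+Z_2)$. Given $X^t=x$, the law of $Z$ is $\frac14(1+rz_1+rz_2)$, where $r=\epsilon\tanh(x/t)$. It differs from the product of its marginals by $r^2/4$ at each point. Bounding KL by $\chi^2$ gives $\Delta_1=O(\epsilon^4)$. By Pinsker's inequality, $D_1$ is at least a constant times $\epsilon^2$.

## 5 Related work

The closest result is the Gaussian characterization in [1]. That paper also adds Gaussian noise to the data, as an annealing device for its optimizer, which suggested the perturbation used here. It recomputes $Z$ from the noisy data, whereas we hold $Z$ fixed, so our theorems are not guarantees for its algorithm.

The Gaussian theorem reflects weak, or singleton, transitivity: if $U$ and $V$ are independent both marginally and given $Y$, then one of them is independent of $Y$. This is classical for Gaussian and binary variables; see [2], and [3] for related properties. Fallat et al. [4] prove it for totally positive distributions. These results restrict the joint law, and Thm. 2.1(a) does not.

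Thm. 3.1 resembles the Friedgut–Kalai–Naor theorem [5], which also concludes that a function nearly depends on one coordinate. The reduction to two blocks of comparable variance in Lemma A.1 follows an idea from its extensions [6, 7]. Austin [8] studies a different stability question, on how small multivariate correlations imply closeness to mixtures of product measures.

A quadratic relation like ours, $|u|^2=|v|^2$ for solutions of the Schrödinger equation, arises in phase retrieval. Uniqueness from a continuum of times is proved in [9, 10], and failure for finite sets of times in [11, 12]. The use of commensurable levels in Sec. 4.1 is in the spirit of [11]. We do not use the results of these papers. Among our tools, identity (5) is a form of the Cole–Hopf calculation, Lemma A.2 uses the standard argument for the Müntz–Szász theorem, and Lemmas A.3 and A.8 are estimates of classical minimum modulus type.

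## 6 Conclusion

Evaluating total correlations on perturbed observations gives a characterization of modular models that holds for every distribution and is stable uniformly in the number of factors. For variables bounded on one side, we determined exactly which schedules work. We have not determined whether some finite schedule works for all distributions; by Sec. 4.1 it would need at least four levels, not all rational. The endpoint $\theta=1$ in (4) is also left open. All our statements concern population quantities rather than estimates from samples.

## References

[1] G. Ver Steeg, H. Harutyunyan, D. Moyer, A. Galstyan. Fast structure learning with modular regularization. *NeurIPS*, 2019. arXiv:1706.03353.

[2] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[3] D. Geiger, D. Heckerman. Dependence and relevance: a probabilistic view. arXiv:1611.02126.

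[4] S. Fallat, S. Lauritzen, K. Sadeghi, C. Uhler, N. Wermuth, P. Zwiernik. Total positivity in Markov structures. *Ann. Statist.* 45, 2017.

[5] E. Friedgut, G. Kalai, A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.* 29, 2002.

[6] J. Jendrej, K. Oleszkiewicz, J. O. Wojtaszczyk. On some extensions of the FKN theorem. *Theory of Computing* 11, 2015.

[7] A. Rubinstein, M. Safra. Boolean functions whose Fourier transform is concentrated on pairwise disjoint subsets of the input. Preprint, 2015.

[8] T. Austin. Multi-variate correlation and mixtures of product measures. arXiv:1809.10272.

[9] P. Jaming. Uniqueness results in an extension of Pauli's phase retrieval problem. *Appl. Comput. Harmon. Anal.* 37, 2014.

[10] B. Pineau, J. P. G. Ramos, M. A. Taylor. Phase retrieval for Schrödinger evolutions. arXiv:2609.30511.

[11] S. Andreys, P. Jaming. Zak transform and non-uniqueness in an extension of Pauli's phase retrieval problem. arXiv:1501.03905.

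[12] X. Fang, S. Hou. The Pauli problem for finitely many quadratures. arXiv:2612.01046.

[13] J. B. Garnett. *Bounded Analytic Functions*. Springer, 2007.

[14] R. A. Adams, J. J. F. Fournier. *Sobolev Spaces*, 2nd ed. Academic Press, 2003.

# Supplementary material

## A Proofs

### A.1 Exchanging blocks of factors

Fix $i$. Let $\mu_z$ be a version of the conditional law of $X_i$ given $Z=z$, defined for every $z$. Put $u_z(x,t)=(\mu_z*\gamma_t)(x)$, and let $\nu$ be the product of the laws of the $Z_j$.

Draw $a,d$ independently from $\nu$. For $S\subseteq\{1,\dots,m\}$, set $b=(d_S,a_{S^c})$ and $c=(a_S,d_{S^c})$. All four points have law $\nu$, and $b,c$ are conditionally independent given $a$. With primes denoting derivatives in $x$, define

$$W=u_au_d-u_bu_c,\qquad w_b=u_au_b'-u_a'u_b,\qquad w_c=u_au_c'-u_a'u_c.$$

The heat equation $\partial_tu=\frac12u''$ gives $\partial_tW-\frac12W''=u_b'u_c'-u_a'u_d'$. Substituting this and expanding both sides verifies

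$$w_bw_c=u_a^2\big(\partial_tW-\tfrac12W''\big)+u_au_a'W'-(u_a')^2W. \tag{5}$$

If $w_b(\cdot,t)\equiv0$ for some $t>0$, then $u_b/u_a$ is constant. Both functions are probability densities, so the constant is $1$, and $\mu_a=\mu_b$ because Gaussian convolution is injective.

**Lemma A.1.** Let $z\mapsto F_z$ be a bounded measurable map into a separable Hilbert space. Put $V=\mathbb E_\nu\|F-\mathbb E_\nu F\|^2$ and $V_j=\mathbb E_\nu\|F-\mathbb E_\nu[F\mid z_j]\|^2$, so that $V_j\le V$. If

$$\mathbb E\big[\|F_a-F_b\|^2\|F_a-F_c\|^2\big]\le\delta\quad\text{for every }S,$$

then $VV_j\le4\delta$ for some $j$.

*Proof.* Let $\Pi_S$ average out the coordinates in $S$, and put $\iota(S)=\mathbb E_\nu\|F-\Pi_SF\|^2$. The $\Pi_S$ are commuting orthogonal projections, so $\iota$ is subadditive.

Given $a$, the mean of $\|F_a-F_b\|^2$ is at least the conditional variance of $F_b$. This variance is a function of $a_{S^c}$ with mean $\iota(S)$. Likewise, the conditional mean of $\|F_a-F_c\|^2$ is at least a function of $a_S$ with mean $\iota(S^c)$. Independence gives $\iota(S)\iota(S^c)\le\delta$.

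Assume $V>0$, and take the least $j$ with $\iota(\{1,\dots,j\})\ge V/2$. By subadditivity, $\iota(\{j,\dots,m\})\ge V/2$. The complements of these two sets each have $\iota\le2\delta/V$. Their union is $\{j\}^c$, so $V_j=\iota(\{j\}^c)\le4\delta/V$. ∎

### A.2 Proof of theorem 2.1

**Theorem 2.1 restated.** Modular distributions satisfy (2). Conversely, (2) implies modularity if each $X_i$ falls under (a), (b) or (c).

We first solve the equation $W=0$ in each case, treating $\mu_a,\mu_b,\mu_c,\mu_d$ as any four probability measures. We use the Riesz factorization [13, Ch. II]. If $F\not\equiv0$ is analytic and $|F|\le1$ on $\operatorname{Re}\zeta>0$, then its zeros $\zeta_k$ in this half-plane, counted with multiplicity, satisfy

$$\sum_k\frac{\operatorname{Re}\zeta_k}{1+|\zeta_k|^2}<\infty,\qquad \log|F(\zeta)|=-h(\zeta)+\sum_k\log\frac{|\zeta-\zeta_k|}{|\zeta+\bar\zeta_k|}, \tag{6}$$

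where $h\ge0$ is harmonic.

**Lemma A.2.** Suppose $W(\cdot,t)\equiv0$ for all $t\in T\subseteq(0,\infty)$, and $\sum_{t\in T}t/(1+t^2)=\infty$. Then $\mu_a\in\{\mu_b,\mu_c\}$.

*Proof.* Fix $x$ and put $s=1/t$. Then

$$2\pi t\,W(x,t)=\iint e^{-s[(x-y_1)^2+(x-y_2)^2]/2}\,d(\mu_a\otimes\mu_d-\mu_b\otimes\mu_c)(y_1,y_2).$$

The right side is bounded and analytic on $\operatorname{Re}s>0$. Since $s/(1+s^2)=t/(1+t^2)$, its zeros violate (6), so it vanishes identically. Thus $W\equiv0$, and (5) gives $w_bw_c\equiv0$. At $t=1$ both factors are entire in $x$, so one of them is zero. ∎

Two levels give no access to $\partial_tW$. Instead we find points far out on the real line near which $u_b/u_a$ and $u_c/u_a$ are both monotone. There the two ratios must be correlated, which the second level forbids.

**Lemma A.3.** Let $P,Q\not\equiv0$ be entire, real on $\mathbb R$, and bounded on $\operatorname{Re}\zeta\ge0$. There are $K$ and points $\lambda_n\ge n+1$ such that, for $F\in\{P,Q\}$, we have $F(\lambda_n)\ne0$ and

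$$\Big|\frac{F(y)}{F(\lambda_n)}\Big|\le e^{K|y-\lambda_n|}\quad(y\ge1),\qquad \frac{F(y)}{F(\lambda_n)}\ge\tfrac12e^{-K|y-\lambda_n|}\quad(|y-\lambda_n|\le n). \tag{7}$$

*Proof.* Normalize $F$ so that (6) applies, and consider real $y\ge1$. Harnack's inequality in the half-plane gives $|h'(y)|\le h(y)/y$. Hence $h(y)\le h(1)y$, and $h$ is Lipschitz on $[1,\infty)$.

If $|\arg\zeta_k|\ge\pi/4$, then $|y+\bar\zeta_k|\ge|y-\zeta_k|\ge\max(1,|\zeta_k|)/\sqrt2$. The derivative of the $k$th logarithm in (6) then has modulus at most

$$\frac{2\operatorname{Re}\zeta_k}{|y-\zeta_k||y+\bar\zeta_k|}\le\frac{4\operatorname{Re}\zeta_k}{\max(1,|\zeta_k|^2)},$$

which is summable. The remaining zeros satisfy $\sum1/|\zeta_k|<\infty$, by (6) and because only finitely many lie in the unit disc. The sum of $\log|1+y/\bar\zeta_k|$ over them is therefore Lipschitz. Consequently

$$\log|F(y)|=\ell(y)+\sum_{|\arg\zeta_k|<\pi/4}\log|1-y/\zeta_k|,\qquad \ell\text{ Lipschitz on }[1,\infty). \tag{8}$$

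From now on let $\zeta_k$ list the zeros of both $P$ and $Q$ in this sector, and put

$$\sigma(\lambda)=\sum_{|\zeta_k|\le2\lambda}\min(1,|\lambda-\zeta_k|^{-1}).$$

For $r>0$, splitting the integral at $2r$ shows that

$$\int_{\max(2,r/2)}^\infty\min(1,|\lambda-r|^{-1})\,\frac{d\lambda}{\lambda\log\lambda}\le\frac Cr.$$

Take $r=|\zeta_k|$, use $|\lambda-\zeta_k|\ge|\lambda-r|$, and sum over $k$. This gives $\int_2^\infty\sigma(\lambda)\,d\lambda/(\lambda\log\lambda)<\infty$. The weight is not integrable, so $\liminf_{\lambda\to\infty}\sigma(\lambda)=0$. The other zeros satisfy

$$\sum_{|\zeta_k|>2\lambda}|\lambda-\zeta_k|^{-1}\le\sum_{|\zeta_k|>2\lambda}2/|\zeta_k|\longrightarrow0.$$

We can therefore choose $\lambda_n\ge n+1$ with $\sum_k|\lambda_n-\zeta_k|^{-1}\le1/(2n)$.

Over any subset of these zeros, the product of $|1+(y-\lambda_n)/(\lambda_n-\zeta_k)|$ is at most $e^{|y-\lambda_n|}$. It is at least $1/2$ when $|y-\lambda_n|\le n$. By (8), this proves (7) in absolute value. In particular $F$ has no zero on $|y-\lambda_n|\le n$, so its sign is constant there. ∎

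**Lemma A.4.** Suppose the four measures are supported on a common half-line, and $W(\cdot,t)\equiv0$ at two positive levels. Then $\mu_a\in\{\mu_b,\mu_c\}$.

*Proof.* After an affine change of variable, the half-line is $(-\infty,0]$ and the levels are $1$ and $1+s$, with $s>0$. For $k\in\{a,b,c,d\}$ define the entire functions

$$A_k(\zeta)=\frac{u_k(\zeta,1)}{\gamma(\zeta)}=\int e^{\zeta y-y^2/2}d\mu_k(y),\qquad P=A_aA_b'-A_a'A_b,\qquad Q=A_aA_c'-A_a'A_c. \tag{9}$$

At level $1$ we have $w_b=\gamma^2P$ and $w_c=\gamma^2Q$. Suppose that neither is identically zero. On $\operatorname{Re}\zeta\ge0$ we have $|A_k|,|A_k'|\le1$, so Lemma A.3 applies. On $\mathbb R$, each $\log A_k$ is convex and nonincreasing, hence Lipschitz on $[0,\infty)$.

Put

$$\Phi(y_1,y_2)=A_a(y_1)A_a(y_2)\Big(\int_{y_2}^{y_1}\frac P{A_a^2}\Big)\Big(\int_{y_2}^{y_1}\frac Q{A_a^2}\Big).$$

The integrands are the derivatives of $A_b/A_a$ and $A_c/A_a$. The first level gives $A_bA_c/A_a=A_d$, so

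$$\Phi(y_1,y_2)=A_d(y_1)A_a(y_2)+A_a(y_1)A_d(y_2)-A_b(y_1)A_c(y_2)-A_c(y_1)A_b(y_2).$$

With $v=s/(1+s)$ and $\lambda=x/(1+s)$, completing the square gives

$$u_k(x,1+s)=\gamma_{1+s}(x)\int A_k(y)\gamma_v(y-\lambda)\,dy.$$

The second level therefore says that

$$\iint\Phi(y_1,y_2)\,\gamma_v(y_1-\lambda)\gamma_v(y_2-\lambda)\,dy_1dy_2=0\quad\text{for all }\lambda. \tag{10}$$

Take $\lambda=\lambda_n$ and divide by $\kappa_n=(PQ/A_a^2)(\lambda_n)$. The first bound in (7), at a fixed $y\ge1$ with $P(y)Q(y)\ne0$, gives $1/|\kappa_n|=O(e^{2K\lambda_n})$.

We first discard the region $\min(y_1,y_2)<1$. For $y<1$ and $\lambda\ge0$ we have $\gamma_v(y-\lambda)\le\gamma_v(y)e^{(2\lambda-\lambda^2)/(2v)}$. Since $A_k$ is nonincreasing, we also have $\int A_k(y)\gamma_v(y-\lambda)dy\le\int A_k\gamma_v<\infty$. By the second formula for $\Phi$, this region contributes $O(e^{(2\lambda_n-\lambda_n^2)/(2v)})=o(|\kappa_n|)$ to (10).

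For $y_1,y_2\ge1$, write $y_l=\lambda_n+\tau_l$. The definition of $\Phi$, the bounds (7) and the Lipschitz bound on $\log A_a$ give, with $C$ independent of $n$,

$$|\Phi/\kappa_n|\le(\tau_1-\tau_2)^2e^{C(|\tau_1|+|\tau_2|)},$$

$$\Phi/\kappa_n\ge\tfrac14(\tau_1-\tau_2)^2e^{-C(|\tau_1|+|\tau_2|)}\quad\text{if }|\tau_1|,|\tau_2|\le n.$$

The upper bound is integrable against $\gamma_v(\tau_1)\gamma_v(\tau_2)$, so the contribution from outside $[-n,n]^2$ tends to zero. The contribution from inside is bounded below by a positive constant. This contradicts (10) for large $n$. ∎

**Lemma A.5.** Let $\phi$ be a probability density such that $\psi=\log\phi$ is locally integrable. If real numbers $f_a,f_b,f_c,f_d$ satisfy $\phi(x-f_a)\phi(x-f_d)=\phi(x-f_b)\phi(x-f_c)$ for almost every $x$, then $f_a\in\{f_b,f_c\}$.

*Proof.* Let $\rho\ge0$ be bounded and compactly supported, with positive integral. Then $\psi*\rho$ cannot be bounded below on a half-line. Indeed, after normalizing $\int\rho=1$, Jensen's inequality gives $e^{\psi*\rho}\le\phi*\rho$, which is integrable.

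Suppose $f_a\notin\{f_b,f_c\}$. Sort $f_a,f_d$ as $\alpha_1\le\alpha_2$, and $f_b,f_c$ as $\beta_1\le\beta_2$. The step function

$$k=\sum_{l=1}^2\big(1_{[\alpha_l,\infty)}-1_{[\beta_l,\infty)}\big)$$

is nonzero and compactly supported. The hypothesis says that $\psi*k'=0$ as a distribution, so $\psi*k$ is constant. If $k$ has one sign, then $\rho=|k|$ gives a contradiction.

Otherwise, after exchanging the two pairs if needed, $\alpha_1<\beta_1\le\beta_2<\alpha_2$ and $k=1_{[\alpha_1,\beta_1)}-1_{[\beta_2,\alpha_2)}$. The integral $\int e^{-\lambda y}k(y)dy$ is positive for large $\lambda$ and negative for large $-\lambda$, so it vanishes at some $\lambda$. Then

$$\rho(x)=e^{\lambda x}\int_{-\infty}^xe^{-\lambda y}k(y)\,dy$$

is continuous, nonnegative, nonzero and compactly supported, and $\rho'-\lambda\rho=k$. For $g=\psi*\rho$, the function $g'-\lambda g$ is therefore constant. So $g$ is affine or has the form $C_1+C_2e^{\lambda x}$. In either case it is bounded below on a half-line, a contradiction. ∎

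*Proof of the theorem.* In a modular model, $(X_i^t,Z_{\pi_i})$ is independent of the other factors, which are mutually independent. This gives (2).

Conversely, assume (2). The first constraint says that $Z$ has law $\nu$ and that the $X_i$ are conditionally independent given $Z$. Fix $i$, and keep only the levels needed for its case. In case (a), keep countably many positive levels with divergent sum. In case (c), $u_z(x,t)=\phi(x-f_i(z))$, where $\phi$ is the density of $N_i+\sqrt t\,E_i$. Here $\log\phi$ is locally integrable, by continuity and positivity if $t>0$ and by assumption if $t=0$.

Let $p_t(x)$ and $p_t(x\mid z_j)$ be the marginal and conditional densities of $X_i^t$. The constraint $TC(Z\mid X_i^t)=0$ says that $u_z(x,t)$ agrees, $dx\otimes\nu$-almost everywhere, with

$$q_z(x,t)=p_t(x)\prod_{j=1}^m\frac{p_t(x\mid z_j)}{p_t(x)}. \tag{11}$$

For every $S$ we have $q_aq_d=q_bq_c$. By Fubini's theorem, almost surely $W(\cdot,t)$ vanishes almost everywhere at every retained level. For $t>0$ it then vanishes everywhere, by continuity. Lemma A.2, A.4 or A.5 gives $\mu_a\in\{\mu_b,\mu_c\}$ almost surely.

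Apply Lemma A.1 with $\delta=0$ to $F_z=\mu_z*\gamma\in L^2(\mathbb R)$. For some $j$ we get $F=\mathbb E_\nu[F\mid z_j]$ almost surely. By injectivity of Gaussian convolution, $\mu_Z$ equals the conditional law of $X_i$ given $Z_j$. ∎

### A.3 Proof of theorem 3.1

**Theorem 3.1 restated.** The bound (3) holds if $\mathbb EX_i^2\le1$ and $0<\Delta_i\le e^{-e}$. The bound (4) holds if $|X_i|\le B$.

Write $\Delta=\Delta_i$ and $D=D_i$, and assume $\Delta<\infty$. Let $\|W\|$ be the norm in $L^2(\mathbb R\times[1,2])$. Constants $C$ may change from line to line.

Let $r$ be the density of $Z$ with respect to $\nu$, and let $\mathbb E_Z$ denote expectation under the law of $Z$. We use the Hellinger bound $\int(\sqrt f-\sqrt g)^2\le KL(f\|g)$. It gives $\mathbb E_\nu(\sqrt r-1)^2\le\Delta$, so for $0\le g\le M$,

$$\mathbb E_Zg\le2\mathbb E_\nu g+2M\Delta,\qquad \mathbb E_\nu g\le2\mathbb E_Zg+2M\Delta. \tag{12}$$

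For any $j$ and any family of densities $g_{z_j}$, we also have the variational bound

$$D\le I(X_i^1;Z\mid Z_j)\le\mathbb E_Z\,KL\big(u_Z(\cdot,1)\,\|\,g_{Z_j}\big). \tag{13}$$

The analogous bound, with a single density $g$, holds for $I(X_i^1;Z)$.

**Lemma A.6.** For every $S$, $\mathbb E\|W\|^2\le C\Delta$.

*Proof.* Fix $t\in[1,2]$ and take $q$ from (11). With respect to $dx\otimes\nu$, the density of $(X_i^t,Z)$ is $ru$. Its KL divergences to $u$ and to $q$ are $TC(Z)$ and $TC(Z\mid X_i^t)$. Hence

$$\mathbb E_\nu\int(\sqrt{u_z}-\sqrt{q_z})^2dx\le2TC(Z)+2TC(Z\mid X_i^t).$$

At a given $x$, let $\omega$ be the largest of the four numbers $|\sqrt{u_k}-\sqrt{q_k}|$, $k\in\{a,b,c,d\}$. We claim that $|W|\le12\omega$. Since $u_k\le1$, this is clear if $\omega\ge1$. Otherwise $\sqrt{q_k}\le2$, and both $\sqrt{u_au_d}$ and $\sqrt{u_bu_c}$ lie within $3\omega$ of $\sqrt{q_aq_d}=\sqrt{q_bq_c}$. The claim follows. Now square, integrate over $x$ and $t$, and use that each of the four points has law $\nu$. ∎

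**Lemma A.7.** For $\theta\in(0,1)$ and $x\in\mathbb R$, we have $|W(x,1)|+|w_b(x,1)w_c(x,1)|\le C_\theta\|W\|^\theta$.

*Proof.* On $\mathbb R\times[1,2]$, each derivative of $u_z$, and hence of $W$, is bounded by a constant depending only on its order. On the square $[x,x+1]\times[1,2]$, Sobolev embedding and interpolation [14, Chs. 4–5] give, for $k>4$,

$$\|W\|_{C^2}\le C\|W\|_{H^4}\le C_k\|W\|_{L^2}^{1-4/k}\|W\|_{H^k}^{4/k}.$$

Choose $k$ with $1-4/k\ge\theta$, and apply (5). ∎

**Lemma A.8.** For $\Lambda\ge1$ and $\theta\in(0,1)$ there is $\Lambda'$ with the following property. If $f,g$ are entire and bounded by $K$ on $|\zeta|\le\Lambda'R$, then

$$\sup_{|\zeta|\le\Lambda R}|f|\cdot\sup_{|\zeta|\le\Lambda R}|g|\le K^{2-2\theta}\sup_{[-R,R]}|fg|^\theta.$$

*Proof.* Rescale so that $K=R=1$. Choose $s>\Lambda$ with $(s-\Lambda)/(s+\Lambda)\ge\sqrt\theta$. Then choose $\Lambda'>2s+1$ with $1-\log(2s+1)/\log\Lambda'\ge\sqrt\theta$.

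The function $\log|f|$ is subharmonic and nonpositive on $|\zeta|\le s$. By the lower bound on the Poisson kernel, its values on $|\zeta|\le\Lambda$ are at most $\sqrt\theta$ times its mean over $|\zeta|=s$. Adding the same bound for $g$ shows that the left side of the lemma is at most $\sup_{|\zeta|=s}|fg|^{\sqrt\theta}$.

The map $w\mapsto(w+1/w)/2$ sends the unit circle to $[-1,1]$, and each point with $|\zeta|=s$ has a preimage with $1\le|w|\le2s+1$. Apply Hadamard's three circles theorem to $(fg)((w+1/w)/2)$ on $1\le|w|\le\Lambda'$. It gives $\sup_{|\zeta|=s}|fg|\le\sup_{[-1,1]}|fg|^{\sqrt\theta}$. ∎

From here on, $u_z$, $w_b$ and $w_c$ are evaluated at level $1$.

*Proof of (a).* Since $D\le I(X_i^1;Z)\le\frac12\log2$, we may assume that $\Delta$ is below a small absolute constant. Put $R^2=c_0\log(1/\Delta)$, with a small absolute $c_0>0$ chosen below, and let $J=[-R,R]$. We may assume $R\ge2$.

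**Step 1: estimates on a window.** Let $\tau_z=\int_{J^c}u_z$. Chebyshev's inequality and (12) give $\mathbb E_\nu\tau\le CR^{-2}$. Call $z$ *good* if $\tau_z\le1/4$. For good $z$ we have $\mu_z(J^c)\le2\tau_z\le1/2$, and so $u_z\ge\gamma(2R)/2$ on $J$. The event $G$ that $a,b,c$ are all good has $\Pr(G^c)\le CR^{-2}$.

Writing $\operatorname{osc}$ for maximum minus minimum, define the pseudometric

$$\rho(z,z')=\min\big(1,\operatorname{osc}_J\log(u_z/u_{z'})\big).$$

For complex $\zeta$, both $|u_z(\zeta)|$ and $|u_z'(\zeta)|$ are at most $Ce^{|\zeta|^2}$. Lemmas A.7 and A.8 with $\theta=1/2$ therefore give

$$\sup_J|w_b|\cdot\sup_J|w_c|\le e^{CR^2}\|W\|^{1/4}.$$

We have $(\log(u_b/u_a))'=w_b/(u_au_b)$, and likewise for $c$. We also have $u_au_d/(u_bu_c)=1+W/(u_bu_c)$, where $|W|\le C\|W\|^{1/4}$ by Lemma A.7. Put $\xi=e^{C_1R^2}\|W\|^{1/4}$, with $C_1$ a large absolute constant. Then on $G$,

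$$\rho(a,b)\rho(a,c)\le\xi,\qquad\rho(c,d)\le\rho(a,b)+\xi,\qquad\rho(b,d)\le\rho(a,c)+\xi. \tag{14}$$

The last two bounds are trivial if $\xi\ge1$, and otherwise follow from $|\log(1+y)|\le2|y|$ for $|y|\le1/2$. By Lemma A.6 and Jensen's inequality, $\mathbb E\xi\le C\Delta^{1/8-C_1c_0}$. Take $c_0=1/(16C_1)$. Then $\mathbb E\xi\le R^{-4}$ for small $\Delta$.

**Step 2: finding the parent.** Let $\iota(S)=\mathbb E\rho(d,d')$, where $d'$ is $d$ with its coordinates in $S$ resampled. By the triangle inequality, $\iota$ is subadditive on disjoint sets.

Given $S$, fix a value of $a$ at which

$$R^4\,\mathbb E[\xi\mid a]+R^2\Pr(G^c\mid a)\le C.$$

Such a value exists because the left side has bounded mean. Put

$$\alpha=\mathbb E[\rho(a,b)1_{a,b\text{ good}}\mid a],\qquad\beta=\mathbb E[\rho(a,c)1_{a,c\text{ good}}\mid a].$$

Conditional independence and (14) give $\alpha\beta\le CR^{-4}$. If $\alpha\le\beta$, then $\alpha\le CR^{-2}$, and (14) gives $\mathbb E[\rho(c,d)\mid a]\le CR^{-2}$. The point $c=(a_S,d_{S^c})$ is unchanged when $d$ is replaced by $d'$, so the triangle inequality yields $\iota(S)\le CR^{-2}$. The case $\beta\le\alpha$ is symmetric. Thus, for an absolute $C_2$,

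$$\min(\iota(S),\iota(S^c))\le C_2R^{-2}\quad\text{for every }S.$$

Take the largest $j\le m$ with $\iota(\{1,\dots,j-1\})\le C_2R^{-2}$. Then also $\iota(\{j+1,\dots,m\})\le C_2R^{-2}$, and so $\iota(\{j\}^c)\le2C_2R^{-2}$.

**Step 3: passing to information.** Comparing the normalized restrictions of the densities to $J$ gives

$$\|u_z-u_{z'}\|_1\le2\tau_z+2\tau_{z'}+2\rho(z,z').$$

Put $\delta=R^{-2}$ and

$$g_{z_j}(x)=(1-\delta)\,\mathbb E_\nu[u_z(x)\mid z_j]+\frac{\delta}{\pi(1+x^2)}.$$

Step 2, convexity and (12) give $\mathbb E_Z\|u_Z-g_{Z_j}\|_1\le C\delta$.

We now use (13). Where $u\le2g$, we have $u\log(u/g)\le2|u-g|$. Where $u>2g$, we have $u\le2|u-g|$ and

$$\log(u/g)\le\log\big(\pi(1+x^2)/\delta\big)\le\log(\pi/\delta^2)+\delta(1+x^2).$$

Integrating, and using $\mathbb E(X_i^1)^2\le2$, gives $D\le C\delta\log(1/\delta)$. This is (3). ∎

*Proof of (b).* Choose every $\mu_z$ to be supported on $[-B,B]$, and define $A_z,P,Q$ as in (9). For complex $\zeta$ and real $x$,

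$$|A_z(\zeta)|\le e^{B|\zeta|},\qquad|P(\zeta)|,|Q(\zeta)|\le2Be^{2B|\zeta|},\qquad A_z(x)\ge e^{-B|x|-B^2/2}. \tag{15}$$

In particular, the $A_z$ are uniformly bounded in $\mathcal H=L^2(e^{B|x|}\gamma(x)dx)$. We claim that

$$\|A_a-A_b\|_{\mathcal H}\,\|A_a-A_c\|_{\mathcal H}\le C(B,\theta)\|W\|^\theta. \tag{16}$$

Fix $\eta=(1-\theta)/4$. Suppose $\|W\|\le\epsilon$, with $\epsilon>0$ small, and put $R=\sqrt{\log(1/\epsilon)}$. Below, $o(1)$ refers to $\epsilon\to0$ and is uniform in the four measures. Note that $e^{CR}=\epsilon^{-o(1)}$.

On $[-\eta R,\eta R]$ we have $\gamma^{-4}\le C\epsilon^{-2\eta^2}\le C\epsilon^{-\eta}$. Lemma A.7 with exponent $1-\eta$ then gives $|PQ|\le C\epsilon^{1-2\eta}$ on this interval. Let $P_*,Q_*$ be the maxima of $|P|,|Q|$ on $[-3R,3R]$. Apply Lemma A.8 with radius $\eta R$, with $\Lambda=3/\eta$, and with exponent $1-\eta$. By (15),

$$P_*Q_*\le\epsilon^{1-3\eta-o(1)},\qquad P_*,Q_*\le\epsilon^{-o(1)}.$$

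Put $\kappa=A_b(0)/A_a(0)\le e^{B^2/2}$. On $[-3R,3R]$,

$$|A_b(x)-\kappa A_a(x)|=A_a(x)\Big|\int_0^xP/A_a^2\Big|\le\epsilon^{-o(1)}P_*.$$

The rest of the line contributes at most $C\int_{|x|>3R}e^{3B|x|}\gamma\le C\epsilon^2$ to the squared norm. Hence $\|A_b-\kappa A_a\|_{\mathcal H}\le\epsilon^{-o(1)}(P_*+\epsilon)$. Moreover,

$$|1-\kappa|=\Big|\int(A_b-\kappa A_a)\gamma\Big|\le\|A_b-\kappa A_a\|_{\mathcal H}.$$

It follows that $\|A_a-A_b\|_{\mathcal H}\le\epsilon^{-o(1)}(P_*+\epsilon)$, and likewise for $c$ with $Q_*$. The product of the two norms is at most $\epsilon^{1-3\eta-o(1)}$, which is at most $\epsilon^\theta$ for small $\epsilon$. Since the left side of (16) is bounded, the claim follows.

Square (16) and apply Jensen's inequality and Lemma A.6. Lemma A.1 with $F_z=A_z\in\mathcal H$ then gives $VV_j\le C\Delta^\theta$ for some $j$. Any average $\bar A$ of the $A_z$ obeys the lower bound in (15), so

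$$KL(\gamma A_z\|\gamma\bar A)\le\int\frac{(A_z-\bar A)^2}{\bar A}\,\gamma\le e^{B^2/2}\|A_z-\bar A\|_{\mathcal H}^2.$$

By (12) and (13), $I(X_i^1;Z)\le C(V+\Delta)$ and $D\le C(V_j+\Delta)$. Since $V$ and $V_j$ are bounded, $I(X_i^1;Z)\,D\le C\Delta^\theta$ when $\Delta\le1$. Finally, $D\le I(X_i^1;Z)\le\frac12\log(1+B^2)$. This covers the case $\Delta>1$ and gives the first inequality in (4). ∎
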